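# Sharp complexity exponents for inexact block coordinate descent on smooth nonconvex problems with polyhedral restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact block coordinate descent for a possibly nonconvex function over a product of compact convex sets, where each iteration works on a restriction of one factor, as in column generation. Suppose that the objective is of class $C^r$ with $r\ge2$, that the block order is essentially cyclic, and that the steps give sufficient decrease. Suppose also that the restrictions come from a finite family of polytopes of total dimension at most $m$, where $m\ge2$, and retain a fixed fraction of the block Frank–Wolfe gap. We prove that only $O(\varepsilon^{-a})$ iterates have a gap larger than $\varepsilon$, where $a=\min\{2,\,1+(m-1)/(r-1)\}$. The constant depends on the family of restrictions. For $r>m$ this improves the known bound $O(\varepsilon^{-2})$, and for $C^\infty$ objectives the exponent is arbitrarily close to 1. For $r\neq m$ we give a matching lower bound on a cube, valid for every method in the class.

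**Keywords:** Nonlinear programming; Block coordinate descent methods; Column generation; Worst-case complexity; Sard's theorem

## 1. Introduction

This paper deals with the problem

$$\min_x\ f(x)\qquad\text{s.t.}\quad x\in\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_L\subset\mathbb R^n,\tag{1}$$

where $f$ is smooth, possibly nonconvex, and the sets $\mathcal F_h\subset\mathbb R^{n_h}$ are compact and convex. When the blocks are very large, one updates a single block at a time and confines the update to a low-dimensional subset $\mathcal F_h(x^k)\subseteq\mathcal F_h$, called a *restriction*.

Cassioli, Di Lorenzo and Sciandrone [6] introduced a general scheme of this kind, named IDA. Their main result [6, Proposition 1] is that all limit points are critical. It requires finitely many restrictions that reproduce the optimality conditions in the limit, an essentially cyclic block order, and suitable directions and line searches. It gives no rate.

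Rates have since been obtained for block methods with Lipschitz gradients. For nonconvex $f$ the known bound is $O(\varepsilon^{-2})$ iterations; see [5] for block Frank–Wolfe methods and [3] for a related constrained scheme. The exponent 2 cannot be lowered for unconstrained steepest descent, as shown by examples with unbounded iterates [7]. Better rates are available under convexity [2,5] or under a Kurdyka–Łojasiewicz inequality [4,14]. A $C^\infty$ function need not have either property.

We show that, in the compact setting of (1), smoothness alone improves the rate of the unmodified algorithms. For $f$ of class $C^r$ and restrictions of total dimension at most $m$, the exponent is

$$a=a(m,r)=\min\Big\{2,\ 1+\frac{m-1}{r-1}\Big\},\qquad m\ge 2,\ r\ge2.\tag{2}$$

More precisely, for essentially cyclic methods with sufficient decrease we prove the following.

(i) If the restrictions come from a finite family of polytopes and retain a fixed fraction of the block gap, then all but $O(\varepsilon^{-a})$ iterates of the whole sequence have Frank–Wolfe gap at most $\varepsilon$. The exponent involves $m$ and not $n$.

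(ii) For gradient projection, the same holds with convex semi-algebraic restrictions in place of polytopes.

(iii) For $r\ne m=n$, every method in the class needs $\Omega(\varepsilon^{-a})$ iterations on some problem over a cube.

These results strengthen the conclusion of [6, Proposition 1] at the price of stronger hypotheses on $f$ and on the restrictions. They improve on $O(\varepsilon^{-2})$ exactly when $r>m$, and the constants are not dimension-free.

The upper bound rests on Yomdin's quantitative Sard theorem [15,16], whose proof combines Taylor approximation with semi-algebraic geometry. Related estimates have been used for gradient curves of polynomials [8] and for the bias of stochastic gradient methods [10]. The lower bound uses a winding valley, as in [12], along a discrete relative of Whitney's curve [13]. To our knowledge, the exponent (2), the boundary analysis of the Frank–Wolfe gap behind it, and the matching lower bound are new.

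Section 2 contains the assumptions and the main result. Section 3 supplies the estimates on near-critical values. Section 4 treats gradient projection and Frank–Wolfe methods, Section 5 the lower bound, and Section 6 network assignment problems.

**Notation.** We write $x_{(h)}$ for block $h$ of $x$, $\nabla_{(h)}f$ for the partial gradient, and $\|\cdot\|$ for the Euclidean norm. For compact convex $P\subseteq\mathcal F$ and $x\in P$, set

$$G_P(x)=\max_{y\in P}\nabla f(x)^T(x-y),\qquad G_h(x)=\max_{y\in\mathcal F_h}\nabla_{(h)}f(x)^T(x_{(h)}-y).$$

The *gap* $G=G_{\mathcal F}=\sum_hG_h$ vanishes exactly at the critical points.

For real $r\ge2$, let $\nu=\lceil r\rceil-1$. We write $\|f\|_r\le H$ if, on $\mathcal F$, the partial derivatives of order at most $\nu$ are bounded by $H$, and those of order $\nu$ are $(r-\nu)$-Hölder with constant $H$. The Taylor polynomial $\pi$ of degree $\nu$ at $z\in\mathcal F$ then satisfies

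$$|f(x)-\pi(x)|\le C\rho^r,\quad \|\nabla f(x)-\nabla\pi(x)\|\le C\rho^{r-1}\qquad(x\in\mathcal F,\ \|x-z\|\le\rho).\tag{3}$$

We let $D$, $B$ and $\Lambda$ be positive upper bounds for the diameter of $\mathcal F$, for $\|\nabla f\|$ on $\mathcal F$, and for the Lipschitz constant of $\nabla f$ on $\mathcal F$. Positive constants $C$ and $c$ may change from line to line.

## 2. The decomposition framework and its complexity

At iteration $k$ the method selects a block $h^k$ and a closed convex restriction $\mathcal F_{h^k}(x^k)\subseteq\mathcal F_{h^k}$ containing $x^k_{(h^k)}$. It then changes only that block and obtains $x^{k+1}\in\mathcal F$. The decrease and the *restricted gap* are

$$\Delta^k=f(x^k)-f(x^{k+1}),\qquad \hat G^k=\max_{y\in\mathcal F_{h^k}(x^k)}\nabla_{(h^k)}f(x^k)^T(x^k_{(h^k)}-y).$$

Our first assumption is the finiteness condition of [6], specialized to polytopes.

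**Assumption 1.** The restrictions used for block $h$ belong to a finite family $\mathcal R_h$ of polytopes. The integer $m\ge2$ satisfies $\dim R_1+\cdots+\dim R_L\le m$ for all choices of $R_h\in\mathcal R_h$.

The second is the essentially cyclic rule, also used in [6].

**Assumption 2.** Every block is selected at least once in any $M$ consecutive iterations.

The third concerns the steps. Section 4 shows that both algorithms of [6] satisfy it.

**Assumption 3.** There is $\sigma>0$ such that $\Delta^k\ge\sigma\max\{\|x^{k+1}-x^k\|^2,(\hat G^k)^2\}$ for all $k$.

The last one is a quantitative counterpart of [6, Assumption 1(ii)]. It holds with $\theta=1$ if each restriction contains a minimizer of the linearized block problem.

**Assumption 4.** There is $\theta\in(0,1]$ such that $\hat G^k\ge\theta\,G_{h^k}(x^k)$ for all $k$.

A *sweep* is a set of consecutive iterations $k,\dots,k'-1$ in which every block is selected. We attach to it the number

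$$e=\big[(k'-k)\,(f(x^k)-f(x^{k'}))\big]^{1/2},$$

and we put $K=1+L(1+\Lambda D)/\sqrt\sigma$.

**Lemma 1.** *Let Assumption 3 hold and consider a sweep starting at $k$. Let $R_h$ be the restriction used at the first selection of block $h$ in the sweep, and let $P=R_1\times\cdots\times R_L$. Then $x^k\in P$ and*

$$\sum_{i=k}^{k'-1}\|x^{i+1}-x^i\|\le \frac e{\sqrt\sigma},\qquad G_P(x^k)\le Ke.\tag{4}$$

*If Assumption 4 also holds, then $G(x^k)\le Ke/\theta$.*

**Proof.** The first inequality follows from Assumption 3 and the Cauchy–Schwarz inequality. If block $h$ is first selected at iteration $i$, then $x^k_{(h)}=x^i_{(h)}\in R_h$. Hence

$$\max_{y\in R_h}\nabla_{(h)}f(x^k)^T(x^k_{(h)}-y)\le\hat G^i+\Lambda D\|x^i-x^k\|\le(1+\Lambda D)e/\sqrt\sigma .$$

Summing over $h$ gives the second inequality. For the last assertion, repeat the estimate with $\mathcal F_h$ in place of $R_h$ and $\hat G^i/\theta$ in place of $\hat G^i$. □

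We can now state the main result.

**Proposition 1.** *Let $r\ge2$ and $\|f\|_r\le H$. Let Assumptions 1–3 hold, and let $a$ be given by (2). Then, for every $\varepsilon\in(0,1]$:*

(i) *at most $CM^2\varepsilon^{-a}$ indices $k$ satisfy $\max\{\hat G^k,\|x^{k+1}-x^k\|\}>\varepsilon$;*

(ii) *if Assumption 4 also holds, at most $CM^2\varepsilon^{-a}$ indices $k$ satisfy $G(x^k)>\varepsilon$.*

*The constant $C$ depends only on $\mathcal F$, the families $\mathcal R_h$, and $m,r,H,\sigma$, and in (ii) also on $\theta$.*

**Proof.** Split the iterations into consecutive sweeps. Let sweep $j$ start at $k_j$, have length $M_j$, and have the number $e_j$ attached to it. We first show, for arbitrary lengths $M_j$, that

$$\sum_{j:\ e_j>\varepsilon}\frac1{M_j}\le C\varepsilon^{-a}.\tag{5}$$

The decrease over sweep $j$ is $e_j^2/M_j$, and the total decrease is at most $2H$. Therefore

$$\sum_{j:\ e_j>\eta}\frac1{M_j}\le\frac{2H}{\eta^2}\qquad\text{for all }\eta>0.\tag{6}$$

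This proves (5) when $r\le m$.

Now let $r>m$. For a polytope $P\subseteq\mathcal F$, define the set of near-critical values

$$V_P(\eta)=\{f(x):x\in P,\ G_P(x)\le\eta\}.$$

Fix $\eta\le\eta_0:=1/(2K)$ and consider the sweeps with $\eta/2<e_j\le\eta$. Each of them decreases $f$ by more than $\eta^2/(4M_j)$. Hence the intervals

$$\big(f(x^{k_j})-\eta^2/(4M_j),\ f(x^{k_j})\big]$$

are pairwise disjoint. By Lemma 1, each lies within distance $(K\eta)^2$ of $V_P(K\eta)$, where $P$ is one of finitely many polytopes of dimension at most $m$.

Proposition 2 below shows that these neighborhoods have total measure at most $C\eta^{2-a}$. Thus

$$\sum_{j:\ \eta/2<e_j\le\eta}\frac1{M_j}\le C\eta^{-a}.$$

Sum over the values $\eta=2^{-i}\eta_0$, $i\ge0$, that exceed $\varepsilon$, and use (6) for the sweeps with $e_j>\eta_0$. This gives (5).

Under Assumption 2 we may take $M_j=M$ for all $j$. By (5), at most $CM^2\varepsilon^{-a}$ iterations belong to sweeps with $e_j>\varepsilon$. For $k$ in sweep $j$, Assumption 3 gives

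$$\max\{\hat G^k,\|x^{k+1}-x^k\|\}\le e_j/\sqrt\sigma,$$

and (i) follows after rescaling $\varepsilon$.

Finally, $G$ is Lipschitz on $\mathcal F$ with constant $B+\Lambda D$. Under Assumption 4, Lemma 1 therefore gives $G(x^k)\le Ce_j$ throughout sweep $j$, which proves (ii). □

Since $G$ is continuous, part (ii) implies that every limit point is critical. It also yields the following summability statement, whereas Assumptions 2–4 alone directly give only $\sum_kG(x^k)^2<\infty$.

**Corollary 1.** *Let $f\in C^\infty$ and let Assumptions 2–4 hold. Suppose that either Assumption 1 holds or all the sets $\mathcal F_h$ are polytopes. Then, for every $p>1$,*

$$\sum_kG(x^k)^p<\infty,\qquad\min_{i\le k}G(x^i)=O(k^{-1/p}).$$

**Proof.** In the second case, Assumption 3 remains true with $\mathcal F_h$ in place of the restrictions and $\sigma\theta^2$ in place of $\sigma$. So we may suppose that Assumption 1 holds, with $m=\max\{n,2\}$ in that case. Choose $r$ with $a(m,r)<p$ and apply Proposition 1(ii) with $\varepsilon=2^{-i}$, $i\ge0$. □

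**Remark 1.** Inequality (5) does not use Assumption 2. Together with Lemma 1 it gives, under Assumptions 1, 3 and 4,

$$\min_{j<N}G(x^{k_j})\le C\Big(\sum_{j<N}1/M_j\Big)^{-1/a}.$$

This covers quasi-cyclic orders [11], for which $\sum_j1/M_j=\infty$.

**Remark 2.** Suppose that $f(x)=\varphi(Ax)$ with $\|\varphi\|_r\le H$ on $A\mathcal F$. The gap of $f$ on $P$ at $x$ equals the gap of $\varphi$ on the polytope $AP$ at $Ax$. The proof therefore also works with $m=\max\{\operatorname{rank}A,2\}$, and $C$ then depends on $A$ as well.

## 3. Near-critical values

We use the following result from semi-algebraic geometry [16, Chapter 4]. The *format* of a first-order formula consists of the number of variables and the number and degrees of its polynomials.

**Lemma 2.** *Let $S$ be a compact semi-algebraic set contained in a ball of radius $\rho$. Then $S$ has at most $C$ connected components, and any two points of one component can be joined in $S$ by a piecewise $C^1$ curve of length at most $C\rho$. The constant $C$ depends only on the format of a formula defining $S$.*

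### 3.1. Polytopes

We begin with an affine-invariant form of Yomdin's estimate for polynomials.

**Lemma 3.** *Let $Q\subset\mathbb R^m$ be compact and convex, let $\pi$ be a polynomial of degree at most $\nu$, and let $\eta>0$. The values of $\pi$ at the points $x\in Q$ satisfying*

$$|\nabla\pi(x)^T(y-x)|\le\eta\quad\text{for all }y\in Q$$

*are covered by $C$ intervals of length $C\eta$, where $C$ depends only on $m$ and $\nu$.*

**Proof.** We may suppose that $Q$ is not a point, and we work in its affine hull. By John's theorem, after an affine change of variables $Q$ lies between the balls of radii $1/m$ and $1$ about the origin. Testing the condition at two opposite points of the smaller ball gives $\|\nabla\pi(x)\|\le m\eta$. Now apply Lemma 2 to $\{x:\|x\|\le1,\ \|\nabla\pi(x)\|\le m\eta\}$ and integrate $\nabla\pi$ along the curves it provides. □

Near the boundary, a small gap does not force a small gradient. The next proof handles this with balls that grow as they approach the boundary, and with a finer partition of the last layer.

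**Proposition 2.** *Let $r>m\ge2$ and $\|f\|_r\le H$, and let $P\subseteq\mathcal F$ be a polytope of dimension at most $m$. For $\eta\in(0,1/2]$, the set of real numbers within distance $\eta^2$ of $V_P(\eta)$ has measure at most $C\eta^{2-a}$. Here $C$ depends only on $P,n,m,r,H$.*

**Proof.** Pass to the affine hull of $P$. If $\dim P<m$, multiply $P$ by a cube of variables on which $f$ does not depend. We may thus suppose that $P\subset\mathbb R^m$ has nonempty interior. Put

$$\Sigma=\{x\in P:G_P(x)\le\eta\},\qquad t_0=\eta^{1/r}.$$

*Points far from the boundary.* For $t=2^it_0<\operatorname{diam}P$ with $i\ge0$, consider the layer

$$\{x\in P:\ t<\operatorname{dist}(x,\partial P)\le2t\}.$$

Set $\rho=(\eta/t)^{1/(r-1)}$. Since $\eta\le t^r$, we have $\rho\le t$. A point $x\in\Sigma$ in the layer is the center of a ball of radius $t$ contained in $P$, so

$$\|\nabla f(x)\|\le\eta/t=\rho^{r-1}.$$

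The points of $P$ within distance $3t$ of $\partial P$ have volume at most $Ct$. Hence the layer is covered by $Ct\rho^{-m}$ balls of radius $\rho$ centered in the layer, all contained in $P$.

Apply (3) and Lemma 3 on one such ball. The values of $f$ at the points of $\Sigma$ that lie in the ball and in the layer are covered by $C$ intervals of length $C\rho^r$. Since $r/(r-1)\le2$ and $t$ is bounded, $\eta^2\le C\rho^r$. The layer therefore contributes a measure of at most

$$Ct\rho^{r-m}=C\eta\rho^{1-m}=C\eta^{2-a}\,t^{(m-1)/(r-1)}.$$

As $m\ge2$, the sum over the dyadic values of $t$ is at most $C\eta^{2-a}$.

*Points near the boundary.* Write $P=\{x:s_i(x)\ge0,\ i=1,\dots,q\}$, where the $s_i$ are affine and nonconstant. Cover $P$ by the convex cells

$$\{x\in P:\ \tau_i\le s_i(x)+\eta\le2\tau_i,\ i=1,\dots,q\},\qquad\tau_i\in\{\eta,2\eta,4\eta,\dots\}.$$

At most $C\log^q(1/\eta)$ cells are nonempty. We claim that, for $x\in\Sigma$ and $y$ in the same cell,

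$$|\nabla f(x)^T(y-x)|\le C\eta.\tag{7}$$

The inequality $\nabla f(x)^T(x-y)\le\eta$ holds by the definition of $\Sigma$. For the other sign, let $z=2x-y$. Then $s_i(z)+\eta\ge2\tau_i-2\tau_i=0$ for all $i$.

Fix an interior point $x^\circ$ and let $s^\circ=\min_is_i(x^\circ)>0$. The point $z'=(s^\circ z+\eta x^\circ)/(s^\circ+\eta)$ belongs to $P$, and $\|z-z'\|\le C\eta$. Consequently

$$\nabla f(x)^T(y-x)=\nabla f(x)^T(x-z')+\nabla f(x)^T(z'-z)\le C\eta,$$

which proves (7).

The points of $P$ within distance $t_0$ of $\partial P$ are covered by $Ct_0^{1-m}$ balls of radius $t_0$ centered in $P$. Let $Q$ be the intersection of such a ball with a cell, and let $\pi$ be the Taylor polynomial at the center of the ball. Since $t_0^r=\eta$, (3) shows that $|f-\pi|\le C\eta$ on $Q$. It also shows that (7) holds for $\pi$ when $x\in\Sigma\cap Q$ and $y\in Q$.

By Lemma 3, $f(\Sigma\cap Q)$ is covered by $C$ intervals of length $C\eta$. The points near the boundary thus contribute at most

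$$C\eta^{1-(m-1)/r}\log^q(1/\eta)\le C\eta^{1-(m-1)/(r-1)}=C\eta^{2-a}.\qquad\square$$

### 3.2. Semi-algebraic sets

For gradient projection we can use a stronger notion of near-criticality, to which Yomdin's argument adapts directly. Let $V'_P(\eta)$ be the set of values $f(x)$ at the points $x\in P$ for which some $v$ with $\|v\|\le\eta$ satisfies

$$(\nabla f(x)+v)^T(y-x)\ge0\qquad\text{for all }y\in P.\tag{8}$$

**Proposition 3.** *Proposition 2 holds for $V_P'(\eta)$ whenever $P\subseteq\mathcal F$ is compact, convex, semi-algebraic and of dimension at most $m$.*

**Proof.** Let $\rho=\eta^{1/(r-1)}$, and cover $P$ by $C\rho^{-m}$ balls of radius $\rho$ centered in $P$. Fix one ball and let $\pi$ be the Taylor polynomial at its center. By (3), the relevant points in this ball belong to the set $S$ of points of the ball and of $P$ that satisfy (8) for $\pi$, with $\|v\|\le C\eta$. The set $S$ is compact and semi-algebraic, and its format is independent of the ball, of $\pi$ and of $\eta$.

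Let $x(t)$ be a curve in $S$. At an interior parameter value where it is differentiable, both $\dot x$ and $-\dot x$ are tangent to $P$. Hence $(\nabla\pi(x)+v)^T\dot x=0$, and so $|\nabla\pi(x)^T\dot x|\le C\eta\|\dot x\|$.

By Lemma 2 and (3), the ball contributes $C$ intervals of length $C\eta\rho$. Since $\eta^2\le\eta\rho$, the total measure is at most $C\eta\rho^{1-m}=C\eta^{2-a}$. □

## 4. Two block-descent methods

We now consider the two algorithms of [6, Section 4]. Both set $x^{k+1}=x^k+\alpha^kd^k$, where $d^k$ vanishes outside block $h^k$, and both take a null step if $\nabla f(x^k)^Td^k=0$. The first trial stepsize is $\min\{\beta^k,\lambda\}$, where $\lambda>0$ and $\beta^k\ge1$ is the largest feasible stepsize. It is multiplied by $\delta\in(0,1)$ until an acceptance test holds.

Below we omit the index $k$, write $g=\nabla f(x)$, and let $R$ be the current restriction.

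### 4.1. The gradient projection method

In GP-IDA, $x_{(h)}+d_{(h)}$ is the projection of $x_{(h)}-g_{(h)}$ onto $R$. The acceptance test is

$$f(x+\alpha d)\le f(x)+\gamma\alpha g^Td,\qquad\gamma\in(0,1/2).$$

**Proposition 4.** *GP-IDA satisfies Assumption 3, with $\sigma$ depending only on $B,D,\Lambda,\lambda,\delta,\gamma$. Moreover, for GP-IDA Proposition 1 remains true if the polytopes in Assumption 1 are replaced by compact convex semi-algebraic sets.*

**Proof.** The projection satisfies

$$(g_{(h)}+d_{(h)})^T(y-x_{(h)}-d_{(h)})\ge0\qquad\text{for all }y\in R.\tag{9}$$

Taking $y=x_{(h)}$ gives $-g^Td\ge\|d\|^2$. For general $y$, (9) gives $\hat G\le(B+D)\|d\|$.

Every feasible $\alpha\le1/\Lambda$ passes the test. Hence the accepted stepsize satisfies $\alpha_0\le\alpha\le\lambda$, where $\alpha_0=\min\{1,\lambda,\delta/\Lambda\}$. It follows that

$$\Delta\ge\gamma\alpha_0|g^Td|\ge\gamma\alpha_0\|d\|^2,\qquad\Delta\ge(\gamma/\lambda)\|\alpha d\|^2.\tag{10}$$

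This proves Assumption 3.

For the second assertion, consider a sweep starting at $k$, with $P$ as in Lemma 1. Define $p\in P$ by $p_{(h)}=x^k_{(h)}+d^{i}_{(h)}$, where $i=i(h)$ is the first selection of block $h$. By (4) and (10), we have $\|p-x^k\|\le Ce$ and $\|p-x^{i(h)}\|\le Ce$.

By (9), the point $p$ satisfies (8) with

$$v_{(h)}=\nabla_{(h)}f(x^{i(h)})+d^{i(h)}_{(h)}-\nabla_{(h)}f(p),\qquad\|v\|\le Ce.$$

Using (10) again,

$$|f(p)-f(x^k)|\le\sum_h\Big(|\nabla f(x^{i(h)})^Td^{i(h)}|+\Lambda\|x^{i(h)}-x^k\|\,\|d^{i(h)}\|\Big)+\frac\Lambda2\|p-x^k\|^2\le Ce^2.$$

Thus, for a sufficiently large constant $K'$, the intervals in the proof of Proposition 1 lie within distance $(K'\eta)^2$ of $V'_P(K'\eta)$. That proof now applies with $K'$ in place of $K$ and Proposition 3 in place of Proposition 2. □

### 4.2. The Frank–Wolfe method

In FW-IDA, $x_{(h)}+d_{(h)}$ minimizes $g_{(h)}^Ty$ over $y\in R$. The acceptance test is

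$$f(x+\alpha d)\le f(x)-\gamma\|\alpha d\|^2,\qquad\gamma>0.$$

**Proposition 5.** *FW-IDA satisfies Assumption 3, with $\sigma$ depending only on $B,D,\Lambda,\lambda,\delta,\gamma$.*

**Proof.** Here $\hat G=-g^Td\le B\|d\|$, and we may suppose that $\hat G>0$. Every feasible $\alpha\le\hat G/((\gamma+\Lambda/2)\|d\|^2)$ passes the test. The accepted step therefore satisfies

$$\|\alpha d\|\ge\hat G\,\min\Big\{\frac{\min\{1,\lambda\}}{B},\ \frac{\delta}{(\gamma+\Lambda/2)D}\Big\}.$$

The inequality $\Delta\ge\gamma\|\alpha d\|^2$ completes the proof. □

## 5. Problems with box constraints that attain the bound

In this section $\mathcal F=[-1,1]^n$ with $n\ge2$, split into blocks in any way. We fix $r\ge2$ with $r\ne n$ and put $\mu=\max\{r,n\}$. Then $\mu>2$ and

$$a=a(n,r)=\frac{n+\mu-2}{\mu-1}.$$

We first construct a long path whose distant portions stay well apart.

**Lemma 4.** *For every integer $\ell\ge1$ there is a simple path along the edges of $\mathbb Z^n$ with the following properties, where $C$ depends only on $n$ and $r$. It lies in a cube of side $C2^\ell$. Its length is between $2^{\ell n}-1$ and $2^{\ell n+1}$. The subpath between any two of its points $y,y'$ has length at most*

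$$C\,2^{\ell(\mu-r)}(1+\|y-y'\|)^r.\tag{11}$$

**Proof.** In the grid $\{0,\dots,2^\ell-1\}^n$, a *$j$-cube* is a product of $n$ intervals of the form $\{i2^j,\dots,(i+1)2^j-1\}$. The Hilbert ordering [1] lists the grid so that consecutive points are neighbors and every $j$-cube is traversed in one stretch.

We stretch the grid. For $0\le j<\ell$, define

$$w_j=\big\lceil2^{(jn-\ell(\mu-r))/r}\big\rceil .$$

The sequence $w_j$ is nondecreasing and $w_j\le2^j$. Moreover $\sum_j2^{-j}w_j\le C$. Indeed, before rounding, $2^{-j}w_j$ equals $2^{-j(1-n/r)}$ if $r>n$, and $2^{-(\ell-j)(n-r)/r}$ if $r<n$.

Let $\psi(0)=0$, and let $\psi(t)-\psi(t-1)=w_j$ when $2^j$ is the largest power of 2 dividing $t$. Then $\psi(2^\ell-1)\le C2^\ell$. Apply $\psi$ to every coordinate and join consecutive points by segments. A segment corresponding to an increment with index $j$ is said to have *level* $j$.

Call the convex hull of the image of a $j$-cube a *$j$-box*. For $j<\ell$, distinct $j$-boxes are at least $w_j$ apart in the maximum norm. For $i<j$, a $j$-box contains at most $2^{(j-i)n}$ segments of level $i$, because the path leaves each $i$-cube at most once. The portion of the path in a $j$-box therefore has length at most

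$$\sum_{i<j}2^{(j-i)n}2^i\le2^{jn+1}.$$

Taking $j=\ell$ gives the upper bound on the total length. The lower bound holds because there are $2^{\ell n}-1$ segments.

To prove (11), let $\xi=\|y-y'\|_\infty$. Let $j$ be the least index with $w_j>3\xi$, or $j=\ell$ if there is none. If $j\ge1$, then $w_{j-1}\le3\xi$, so in all cases

$$2^{jn}\le C2^{\ell(\mu-r)}(1+\xi)^r.$$

It suffices to bound the length of the subpath by $2\xi+2^{jn+1}$. This is clear for $j=\ell$, so let $j<\ell$.

Suppose first that one of the two points, say $y$, lies on a segment of level at least $j$, at distance greater than $\xi$ from both of its ends. Then $y'$ lies on a parallel segment spanning the same coordinate interval. The other coordinates of $y$ and $y'$ differ by less than $w_j$, so the two segments join the same pair of $j$-boxes. Only one segment does so, and the subpath has length $\xi$.

Otherwise, each of $y,y'$ is within path length $\xi$ of a $j$-box. These two boxes are at most $3\xi<w_j$ apart, so they coincide, and the bound follows. □

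**Proposition 6.** *Fix $n,r$ as above, the block partition, and $M,\sigma,\theta$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there are a function $f$ with $\|f\|_r\le1$ and a point $x^0$ with the following property. Every sequence that starts at $x^0$ and satisfies Assumptions 2–4 has*

$$G(x^k)>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-a}.$$

**Proof.** Constants in this proof are independent of $\ell$, which will be large.

*Step 1: a valley.* Take the path of Lemma 4. Round each corner, within distance $1/4$ of it, by a congruent copy of one fixed $C^\infty$ planar arc. This gives a smooth unit-speed curve $\zeta:[0,J]\to\mathbb R^n$ with $c2^{\ell n}\le J\le C2^{\ell n}$, which still satisfies (11).

Only finitely many local configurations occur, up to congruence. Hence there is a fixed $\tau\in(0,1)$ for which

$$y=\zeta(s)+z,\qquad0<s<J,\quad z\perp\zeta'(s),\quad\|z\|<2\tau,$$

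defines tubular coordinates on an open set $U$, with the following properties. The functions $s(y)$ and $u(y)=\|z\|^2$ have uniformly bounded derivatives of each positive order, and

$$\nabla s\perp\nabla u,\qquad\tfrac12\le\|\nabla s\|\le2,\qquad\|\nabla u\|=2\|z\|.$$

Moreover, $U$ contains the $\tau/2$-neighborhood of the closed tube

$$T=\{y\in U:\ 1\le s\le J-1,\ \|z\|\le\tau\}.$$

On $U$, define $\Phi=-s+\kappa u$, where the constant $\kappa$ is chosen as follows:

$$K_0=1+\frac{L(1+2\sigma\sqrt n)}{\sqrt\sigma},\qquad c_0=\frac{\theta^2}{4K_0^2M},\qquad\kappa=\frac{16M}{c_0\sigma\tau}.$$

Then

$$\max\{\tfrac12,\,2\kappa\|z\|\}\le\|\nabla\Phi\|\le C.\tag{12}$$

*Step 2: extension to the cube.* Translate the curve and choose $\rho=c2^{-\ell}\le1$ so that $\rho U\subset[-\frac12,\frac12]^n$. Define $f_0(x)=\rho^\mu\Phi(x/\rho)$ on $\rho U$.

We use Whitney's extension theorem in the following form [9, Chapter VI, Theorem 4]. Suppose that a jet of order $\nu$ on a closed set is bounded by $H_0$. Suppose also that, for $|\beta|\le\nu$, the Taylor remainder of its $\beta$th component between any two points $x,x'$ of the set is at most $H_0\|x-x'\|^{r-|\beta|}$. Then the jet extends to a function on $\mathbb R^n$ of $C^r$ norm at most $CH_0$, with $C$ independent of the set.

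We check these conditions for $f_0$ on $\rho T$. We have $|f_0|\le C\rho^{\mu-n}\le C$ and

$$|\partial^\beta f_0|\le C\rho^{\mu-|\beta|}\le C\rho^{r-|\beta|}\qquad(1\le|\beta|\le\nu+1).$$

If $\|x-x'\|\le\rho\tau/2$, the segment between the points lies in $\rho U$. Taylor's formula bounds the remainder by

$$C\rho^{r-\nu-1}\|x-x'\|^{\nu+1-|\beta|}\le C\|x-x'\|^{r-|\beta|}.$$

If $\|x-x'\|>\rho\tau/2$, each term of the remainder that contains a derivative of positive order is at most $C\|x-x'\|^{r-|\beta|}$. The only other term is controlled by (11):

$$|f_0(x)-f_0(x')|\le C\rho^\mu2^{\ell(\mu-r)}\big(1+\|x-x'\|/\rho\big)^r\le C\|x-x'\|^r.$$

So $f_0$ has an extension whose norm is bounded independently of $\ell$. Let $f$ be this extension multiplied by a constant $b>0$ so small that $\|f\|_r\le1$ and $\Lambda\le\sigma$. Put

$$\omega=b\rho^{\mu-1},\qquad x^0=\rho\,\zeta(2).$$

On $\rho T$ we have $\nabla f(x)=\omega\nabla\Phi(x/\rho)$. Since $\rho T\subset[-\frac12,\frac12]^n$,

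$$G(x)\ge\tfrac12\|\nabla f(x)\|\ge\omega/4\qquad(x\in\rho T).\tag{13}$$

*Step 3: the iterates stay in the valley.* Assumption 3 and $\Lambda\le\sigma$ give

$$\sigma\|x^{k+1}-x^k\|^2\le\Delta^k\le\|\nabla f(x^k)\|\,\|x^{k+1}-x^k\|+\tfrac\sigma2\|x^{k+1}-x^k\|^2.$$

Hence

$$\|x^{k+1}-x^k\|\le2\|\nabla f(x^k)\|/\sigma.\tag{14}$$

Let $y^k=x^k/\rho$. By (12) and (14), a step from $y^k\in T$ has length at most $C\rho^{\mu-2}$, which tends to zero as $\ell\to\infty$.

Suppose that $y^k$ satisfies $2\le s\le J-2$ and $\|z\|\le\tau/2$, and put $g=\|\nabla f(x^k)\|$. For large $\ell$, the next $M$ iterates lie within distance $\tau/8$ of $y^k$, and hence in $T$. Their gradient norms are at most $2g$, by (12) and the bound on $\nabla^2\Phi$. Since $f$ does not increase, $\Phi\le-2$ at these points, so they satisfy $s\ge2$.

We claim that $y^{k+M}$ again satisfies $\|z\|\le\tau/2$. This is clear if $\|z\|\le\tau/4$ at $y^k$. Otherwise (12) gives

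$$g\ge\omega\kappa\tau/2=8M\omega/(c_0\sigma).$$

Lemma 1 and (13) give $f(x^k)-f(x^{k+M})\ge c_0g^2$. By (14) and $\|\nabla s\|\le2$,

$$b\rho^\mu|s(y^{k+M})-s(y^k)|\le8M\omega g/\sigma.$$

Since $f=b\rho^\mu(-s+\kappa u)$ on $\rho T$, it follows that

$$b\rho^\mu\kappa\,\big(u(y^{k+M})-u(y^k)\big)\le-c_0g^2+8M\omega g/\sigma\le0.$$

This proves the claim.

*Step 4: counting.* By induction over $k=0,M,2M,\dots$, the iterates remain in $\rho T$ at least until $s$ exceeds $J-2$. Each iteration changes $s$ by at most $C\rho^{\mu-2}$. So (13) holds for at least

$$cJ\rho^{2-\mu}\ge c\rho^{2-\mu-n}\ge c\,\omega^{-a}$$

iterations. Finally, choose the largest $\ell$ for which $\omega/4>\varepsilon$. Then $\omega\le2^{\mu+1}\varepsilon$, and the assertion follows. □

The constant $\sigma$ in Propositions 4 and 5 is uniform over the functions with $\|f\|_r\le1$. Hence, for $r\ne n$, the worst-case complexity of GP-IDA and FW-IDA on the cube, under Assumptions 2 and 4, is $\Theta(\varepsilon^{-a(n,r)})$. As usual in such bounds, the slow objective depends on $\varepsilon$.

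For $r=n$, applying Proposition 6 with any $r'>n$ shows that the exponent 2 cannot be lowered. We do not exclude a subpolynomial improvement in that case.

## 6. Application to network assignment problems

In network assignment, $\mathcal F$ is a product of simplices of path flows, one for each origin–destination pair. The restriction used in [6, Section 6] keeps the paths with positive flow and one cheapest path. It is a face of the factor set, and it contains both the current block and a minimizer of the linearized block problem. Assumptions 1 and 4 therefore hold, with $\theta=1$.

Propositions 1, 4 and 5 thus apply to both algorithms, in any essentially cyclic order and without convexity of the costs. If there are $N$ pairs and the restrictions never contain more than $q$ paths per pair, we may take $m=\max\{N(q-1),2\}$. If the objective depends only on the link flows, Remark 2 allows $m$ to be the number of links (or 2, if that is larger). In both cases the exponent is independent of the total number of paths, although the constant need not be. For $C^\infty$ objectives, Corollary 1 gives $\min_{i\le k}G(x^i)=O(k^{-1/p})$ for every $p>1$.

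**Remark 3.** With two-sided bounds, the restriction (44) of [6] satisfies Assumption 1, so Proposition 1(i) applies, but it can violate Assumption 4. Take $f=-2x_1-x_3$ on $\{x\in[0,1]^3:x_1+x_2+x_3=3/2\}$. At $x=(1-t,\frac12+t,0)$, with $0<t<\frac12$, the working set is $\{1,2\}$. The restricted gap is $2t$, whereas $G(x)=\frac12+2t$. Letting $t\to0$ shows that Assumption 1(ii) of [6] also fails here, contrary to [6, Proposition 8]. The simplex restrictions above are not affected.
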